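# Exact oracle inequalities for weak rescaled pure greedy learning in Hilbert and Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression by the weak rescaled pure greedy algorithm (WRPGA) with responses in a Banach space and loss $|y-f(x)|^p$. We prove that a truncated convex combination of two greedy iterates satisfies an oracle inequality with leading constant one, for every weakness sequence and every normalized dictionary. For least squares this sharpens a theorem of Guo, Liu and Ye. For spaces with modulus of smoothness at most $\gamma u^q$ it answers a question they raised. The excess risk over an $\ell_1$ ball is $\mathcal O((\log n/n)^{1-1/q})$, and we show that this is minimax optimal for real responses and every $1<p<\infty$. For least squares, one preliminary projection replaces the $\ell_1$ norm by a smaller quantity and gives rates as fast as $\log n/n$.

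**Keywords:** Rescaled pure greedy algorithm; Exact oracle inequality; Modulus of smoothness; Weakness sequence; Learning rate

## 1 Introduction

Greedy algorithms build a regression estimator one dictionary element at a time, and so avoid a search over all subsets of a large dictionary. The learning theory of the orthogonal and relaxed greedy algorithms was developed by Barron, Cohen, Dahmen and DeVore [1]. Petrova [2] showed that their approximation rate is also attained by the WRPGA, which needs only two scalar optimizations per step.

Guo, Liu and Ye [3, Theorem 1] applied the WRPGA to least squares regression. For a dictionary $\mathcal D_m$ with $m\le n^a$ elements, their estimator satisfies
$$E\|f_{\mathbf z}-f_\rho\|^2\le 2\|h-f_\rho\|^2+8\frac{\|h\|_{\mathcal A_1}^2}{\sum_{i=1}^kt_i^2}+C\frac{k\log n}{n}\tag{1}$$
for all $k\ge1$ and $h\in\operatorname{Span}(\mathcal D_m)$. They asked for an error bound in Banach spaces with modulus of smoothness at most $\gamma u^q$.

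Because of the factor 2, inequality (1) does not show that the estimator does as well as the best element of an $\ell_1$ ball when $f_\rho$ lies outside that ball. The bounds in [1, 4] also carry a factor in front of the approximation error. Lowering it to $1+\eta$, as in [5], multiplies the last term by $1/\eta$. The resulting bound on the excess risk has order $(\log n/n)^{1/3}$, whereas the optimal order is $(\log n/n)^{1/2}$ [6].

Inequalities with leading constant one, called exact, are known in other settings. Lee, Bartlett and Williamson [7] confine the greedy iterates to a prescribed convex hull of bounded functions, and the recent work [8] also prescribes a coefficient budget. Greedy $Q$-aggregation [9] works on the simplex with a fixed design. Among methods that are not greedy, we mention least squares over a convex hull [10], truncated least squares over a fixed subspace [11], and exponential weights with a sparsity prior [12]. The last of these allows unbounded dictionaries, but requires integration over $\mathbb R^m$.

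We leave the iterations of the WRPGA unconstrained and change the way the estimator is extracted from them. Our results are as follows.

- The constants 2 and 8 in (1) become 1 and 6. This gives the optimal excess risk over $\ell_1$ balls without knowledge of the radius, and with no boundedness or coherence condition on the dictionary.
- The exact inequality holds for the loss $|y-f(x)|^p$ in Banach spaces with smoothness of power type. The dimension of the response space does not enter.
- For least squares, after one preliminary projection, $\|h\|_{\mathcal A_1}^2$ can be replaced up to a constant by $\|h\|_{\mathcal A_1}^2-\|h\|^2$. Alternatively, the largest coefficient of $h$ can be left out of the norm. An example shows that the estimator of [3] misses the resulting rate by a power of $n$.
- For real responses, the rate over $\ell_1$ balls is optimal for every $p$. For $p\le2$, its dependence on the weakness parameter is optimal too.

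Several ideas are borrowed. Our final step is a penalized form of Audibert's star algorithm [13]. The use of a quadratic offset to obtain exact inequalities comes from Liang, Rakhlin and Sridharan [14]. It was applied to mirror descent in [15] and extended to exp-concave losses by Vijaykumar [16]. The main new ingredients are an offset inequality along the WRPGA path (Lemma 4.2) and a deviation bound for vector-valued sparse expansions with unrestricted coefficients (Lemma 4.4).

Section 2 fixes the setting and recalls the WRPGA. Section 3 defines the estimators and states the main theorems, which are proved in Sect. 4. Section 5 treats rates, lower bounds and consistency.

## 2 Preliminaries

### 2.1 Regression in Banach spaces

Let $X$ be a compact metric space and let $Y$ be a real separable Banach space with norm $|\cdot|$. Let $\rho$ be a Borel probability measure on $X\times Y$ with $|y|\le B$ almost surely. The sample $\mathbf z=\{z_i\}_{i=1}^n=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, consists of independent draws from $\rho$. Fix $1<p<\infty$ and put
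$$\|f\|^p=\int_X|f|^p\,d\rho_X,\qquad \|f\|_n^p=\frac1n\sum_{i=1}^n|f(x_i)|^p,$$
$$\mathcal E(f)=\int|y-f(x)|^p\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\|y-f\|_n^p .$$
Inside $\|\cdot\|_n$, the letter $y$ stands for $(y_i)\in Y^n$ and a function stands for its vector of sample values.

Let $1<q\le\min\{p,2\}$ and $q'=q/(q-1)$. Throughout, we assume that $L_p([0,1];Y)$ has modulus of smoothness at most $\gamma u^q$. The space $(Y^n,\|\cdot\|_n)$ embeds in it isometrically, so
$$\tfrac12\big(\|v+uw\|_n+\|v-uw\|_n\big)\le1+\gamma u^q\qquad(\|v\|_n=\|w\|_n=1,\ u\ge0).\tag{2}$$
For $Y=\mathbb R$ the assumption holds with $q=\min\{p,2\}$. More generally, it holds with some $\gamma$ whenever $Y$ has modulus of smoothness of power type $q$; see [17].

By the *Hilbert case* we mean that $Y$ is a Hilbert space and $p=q=2$. Then
$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2,\qquad f_\rho(x)=E(y\,|\,x).$$
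The setting of [3] is the Hilbert case with $Y=\mathbb R$.

A dictionary $\mathcal D=\{g_1,g_2,\dots\}$ consists of Borel functions $g_i:X\to Y$ with $\|g_i\|=1$. We put $\mathcal D_m=\{g_1,\dots,g_m\}$ and
$$\|h\|_{\mathcal A_1}=\min\Big\{\sum_{i=1}^m|c_i|:\ h=\sum_{i=1}^mc_ig_i\Big\},\qquad h\in\operatorname{Span}(\mathcal D_m).$$

### 2.2 Weak rescaled pure greedy algorithm

By (2), each nonzero $r\in Y^n$ has a unique norming functional $F_r$, and $\mathcal E_{\mathbf z}$ is differentiable:
$$\mathcal E_{\mathbf z}'(f)v=-p\|y-f\|_n^{p-1}F_{y-f}(v).$$
The derivative is zero if $\|y-f\|_n=0$. Let $\mathcal G$ be a finite set of functions with $\|\varphi\|_n=1$, and let $t_k\in(0,1]$ be a fixed weakness sequence.

**WRPGA**$(\{t_k\},\mathcal G)$:

*Step 0.* Put $f_0=0$.

*Step $k\ge1$.* Put $r=y-f_{k-1}$. If $r=0$ or $\mathcal G$ is empty, put $f_k=f_{k-1}$. Otherwise take any $\varphi_k\in\mathcal G$ with
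$$|F_r(\varphi_k)|\ge t_k\max_{\varphi\in\mathcal G}|F_r(\varphi)|.\tag{3}$$
Let $\lambda_k$ minimize $\|r-\lambda\varphi_k\|_n$, let $s_k$ minimize $\|y-s(f_{k-1}+\lambda_k\varphi_k)\|_n$, and put
$$f_k=s_k(f_{k-1}+\lambda_k\varphi_k).$$

In the Hilbert case this is exactly the algorithm used in [3]. In Banach spaces it is Petrova's algorithm [2] with $\lambda_k$ found by line search, as in [18]. All choices are assumed to depend measurably on $\mathbf z$.

## 3 Weak rescaled pure greedy learning

For a constant $\kappa>0$, put
$$\tau=\kappa B^p\,\frac{\log(mn)}n .$$

**Learning algorithm:**

*Step 1.* Run the WRPGA on $y$ with $\mathcal G=\{g/\|g\|_n:\ g\in\mathcal D_m,\ \|g\|_n\neq0\}$.

*Step 2.* Choose $k^*\ge0$ minimizing $\mathcal E_{\mathbf z}(f_k)+\tau k$.

*Step 3.* Choose $l^*\ge0$ and $\alpha^*\in[0,1]$ minimizing
$$\mathcal E_{\mathbf z}\big((1-\alpha)f_{k^*}+\alpha f_l\big)+\tfrac12\tau l,$$
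and put $\bar f=(1-\alpha^*)f_{k^*}+\alpha^*f_{l^*}$.

The estimator is $f_{\mathbf z}=T\bar f$, where $Tu=u$ for $|u|\le2B$ and $Tu=2Bu/|u|$ otherwise.

**Remark 1** Since $\mathcal E_{\mathbf z}(f_0)\le B^p$, both $k^*$ and $l^*$ are at most $2n/(\kappa\log(mn))$, and no further iterates are needed. Step 3 adds one line search per iterate. The other differences from [3] are that Step 2 uses untruncated iterates and that the truncation level is $2B$.

**Theorem 1** *There are constants $\kappa_0=\kappa_0(p)$ and $A=A(p,q,\gamma)$ such that, for $\kappa\ge\kappa_0$, all $k\ge1$ and all $h\in\operatorname{Span}(\mathcal D_m)$,*
$$E\,\mathcal E(f_{\mathbf z})\le\mathcal E(h)+AB^{p-q}\frac{\|h\|_{\mathcal A_1}^q}{S_k^{\,q-1}}+2\tau k,\qquad S_k:=\sum_{i=1}^kt_i^{q'}.\tag{4}$$
*In the Hilbert case one can take $A=6$, that is,*
$$E\|f_{\mathbf z}-f_\rho\|^2\le\|h-f_\rho\|^2+6\frac{\|h\|_{\mathcal A_1}^2}{\sum_{i=1}^kt_i^2}+2\kappa B^2\frac{k\log(mn)}n .\tag{5}$$
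*If in addition $|h|\le2B$ and $|g|\le D$ for all $g\in\mathcal D_m$, then for $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathcal E(f_{\mathbf z})\le\mathcal E(h)+AB^{p-q}\frac{D^q\|h\|_{\mathcal A_1}^q}{S_k^{\,q-1}}+2\tau k+\kappa_0B^p\frac{\log(1/\delta)}n.\tag{6}$$

In the Hilbert case the middle term can be reduced as well. Let $\psi\in\mathcal G$ maximize $|\langle y,\psi\rangle_n|$, with $\psi=0$ if $\mathcal G$ is empty. Put
$$b=\langle y,\psi\rangle_n\psi,\qquad Qv=v-\langle v,\psi\rangle_n\psi .$$
Apply Steps 1–3 with $Qy$ in place of $y$ and $Qg_i$ in place of $g_i$, and call the result $\bar f^\perp$. The *projected estimator* is $f_{\mathbf z}^\sharp=T(b+\bar f^\perp)$. It needs one exact maximization, and all later selections may be weak.

**Theorem 2** *In the Hilbert case, let $\kappa\ge\kappa_0$ and $S_k\ge1$. For all $h=h_1+h_2$ with $h_1,h_2\in\operatorname{Span}(\mathcal D_m)$,*
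$$E\|f_{\mathbf z}^\sharp-f_\rho\|^2\le\|h-f_\rho\|^2+\frac{36\big(\|h_1\|_{\mathcal A_1}^2-\|h_1\|^2\big)+108\|h_2\|_{\mathcal A_1}^2}{S_k}+2\tau k.\tag{7}$$

The difference $\|h_1\|_{\mathcal A_1}^2-\|h_1\|^2$ is the variance in Maurey's sampling argument. It appears in the deterministic bound for the relaxed greedy algorithm in [1, Theorem 2.4], and a related variance appears in [9]. It vanishes when $h_1$ is a multiple of a dictionary element.

## 4 Proofs of the main results

By homogeneity we take $B=1$. Write $P$ and $P_n$ for integration against $\rho$ and the empirical measure. Define
$$\ell_f(x,y)=\min\{|y-f(x)|,3\}^p,\qquad d(f,g)^2=\beta P_n(\ell_f-\ell_g)^2,\qquad\beta=\frac{p-1}{2p\,3^p}.$$
Then $d$ is a pseudometric.

If $|y|\le1$ and $|u|>2$, then $|y-0|\le|y-u|$. Since $Tu$ lies between $0$ and $u$, convexity gives $|y-Tu|\le|y-u|$. Also $|y-Tu|\le3$ for every $u$. Hence
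$$\mathcal E(Tf)\le P\ell_f,\qquad P_n\ell_f\le\mathcal E_{\mathbf z}(f).\tag{8}$$

The first lemma adapts the exp-concavity inequality of [16] to unbounded functions. It needs no uniform convexity of $Y$.

**Lemma 4.1** *For all $f$ and $g$,*
$$\mathcal E_{\mathbf z}(g)\ge\mathcal E_{\mathbf z}(f)+\mathcal E_{\mathbf z}'(f)(g-f)+d(f,g)^2,\tag{9}$$
$$\mathcal E_{\mathbf z}\Big(\frac{f+g}2\Big)\le\frac{\mathcal E_{\mathbf z}(f)+\mathcal E_{\mathbf z}(g)}2-\frac14d(f,g)^2.\tag{10}$$

*Proof* Let $\chi(s)=\min\{s,3\}^p$, and let $I$ be the interval with endpoints $u,v\ge0$. The function $\chi$ has Lipschitz constant $p3^{p-1}$, and $\chi'(s)\le3ps^{p-2}$ almost everywhere. Therefore
$$\begin{aligned}\tfrac12\big(\chi(v)-\chi(u)\big)^2&=\int_I|\chi(v)-\chi(s)|\,\chi'(s)\,ds\le\frac{p3^p}{p-1}\int_I|v-s|\,p(p-1)s^{p-2}\,ds\\&=\frac1{2\beta}\big(v^p-u^p-pu^{p-1}(v-u)\big).\end{aligned}\tag{11}$$

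Put $u_i=|y_i-f(x_i)|$ and $v_i=|y_i-g(x_i)|$. For $0\le s\le1$,
$$\mathcal E_{\mathbf z}\big(f+s(g-f)\big)\le\frac1n\sum_i\big(u_i+s(v_i-u_i)\big)^p,$$
with equality at $s=0$. Thus $\mathcal E_{\mathbf z}'(f)(g-f)\le\frac1n\sum_ipu_i^{p-1}(v_i-u_i)$, and averaging (11) gives (9).

For (10), apply (9) to the pairs $(w,f)$ and $(w,g)$ with $w=(f+g)/2$. Average the two inequalities and use $d(w,f)^2+d(w,g)^2\ge\frac12d(f,g)^2$. □

In the next two lemmas, $e_i=\mathcal E_{\mathbf z}(f_i)$, and $h$ is any function that agrees on the sample with a sum $\sum_{\varphi\in\mathcal G}a_\varphi\varphi$, where $\sum|a_\varphi|\le M$. We refine the usual greedy recursion [1, 2] so that it also controls the distance from $h$ to one of the iterates.

**Lemma 4.2** *There is a constant $A=A(p,q,\gamma)$, equal to 6 in the Hilbert case, such that for every $k\ge1$ some $0\le j<k$ satisfies*
$$\tfrac23e_k+\tfrac13\big(e_j+d(f_j,h)^2\big)\le\mathcal E_{\mathbf z}(h)+AM^qS_k^{1-q}.\tag{12}$$

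*Proof* Put $\mu_i=\max_{\varphi\in\mathcal G}|\mathcal E_{\mathbf z}'(f_i)\varphi|$, with $\mu_i=0$ if $\mathcal G$ is empty. The sequence $e_i$ is nonincreasing. We first show that
$$e_i-e_{i+1}\ge c\,(t_{i+1}\mu_i)^{q'},\qquad c=c(p,q,\gamma)>0.\tag{13}$$
We may assume $\mu_i>0$. Put $r=y-f_i$ and $\nu=|F_r(\varphi_{i+1})|$. From (2) and $\|r+v\|_n\ge\|r\|_n+F_r(v)$ we get
$$\min_\lambda\|r-\lambda\varphi_{i+1}\|_n\le\|r\|_n(1-u\nu+2\gamma u^q)\qquad(u\ge0).$$
For $u=(\nu/(4\gamma))^{1/(q-1)}$, the last factor equals $1-c_0\nu^{q'}$, where $c_0=\frac12(4\gamma)^{-1/(q-1)}$. This factor lies in $[0,1]$, and rescaling does not increase the error. Since $\|r\|_n\le1$ and $(p-1)q'\ge p$,
$$e_i-e_{i+1}\ge c_0\|r\|_n^p\nu^{q'}\ge c_0\big(\|r\|_n^{p-1}\nu\big)^{q'}.$$
By (3), this gives (13) with $c=c_0p^{-q'}$. In the Hilbert case $e_i-e_{i+1}\ge\langle r,\varphi_{i+1}\rangle_n^2$, so we can take $c=1/4$.

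By the rescaling step, $s=1$ minimizes $\mathcal E_{\mathbf z}(sf_i)$. Hence $\mathcal E_{\mathbf z}'(f_i)f_i=0$, and (9) yields
$$e_i+d(f_i,h)^2\le\mathcal E_{\mathbf z}(h)+M\mu_i.\tag{14}$$
Choose $j<k$ with $\mu_j=\min_{i<k}\mu_i$, and put
$$u_i=e_i-\mathcal E_{\mathbf z}(h)+\tfrac12M\mu_j\qquad(0\le i\le k).$$
By (14), the left side of (12) is at most $\mathcal E_{\mathbf z}(h)+\frac23u_k$. We may therefore assume $u_k>0$. Then (14) and the choice of $j$ give $0<u_i\le\frac32M\mu_i$ for $i<k$. The convexity of $u\mapsto u^{1-q'}$, together with (13) and $q'\ge2$, implies
$$u_{i+1}^{1-q'}-u_i^{1-q'}\ge(q'-1)u_i^{-q'}(e_i-e_{i+1})\ge c\,t_{i+1}^{q'}(3M/2)^{-q'}.$$
Summing over $i<k$ gives $u_k\le(cS_k)^{1-q}(3M/2)^q$. This proves (12) with $A=(3/(2c))^{q-1}$. □

The index $j$ depends on $k$, and the best $k$ depends on the unknown $h$. Step 3 transfers (12) to a single function that works for all $k$ and $h$.

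**Lemma 4.3** *For every $k\ge1$,*
$$\mathcal E_{\mathbf z}(\bar f)+\tfrac1{12}d(\bar f,h)^2+\tfrac\tau3(k^*+l^*)\le\mathcal E_{\mathbf z}(h)+AM^qS_k^{1-q}+\tau k.\tag{15}$$

*Proof* Take $j$ from Lemma 4.2. Put $d_1=d(\bar f,f_{k^*})$, $d_2=d(f_{k^*},f_j)$ and $d_3=d(f_j,h)$.

The function $\bar f$ minimizes $\mathcal E_{\mathbf z}$ on a segment containing $f_{k^*}$. Thus $\mathcal E_{\mathbf z}'(\bar f)(f_{k^*}-\bar f)\ge0$, and (9) gives
$$\mathcal E_{\mathbf z}(\bar f)+d_1^2\le e_{k^*}.$$
Comparing with $(l,\alpha)=(j,\frac12)$ in Step 3 and using (10), we get
$$\mathcal E_{\mathbf z}(\bar f)+\tfrac14d_2^2+\tfrac\tau2l^*\le\tfrac12(e_{k^*}+e_j)+\tfrac\tau2j.$$
Add these inequalities with weights $\frac13$ and $\frac23$. Then use $e_{k^*}\le e_k+\tau(k-k^*)$, $j<k$ and (12). The result is
$$\mathcal E_{\mathbf z}(\bar f)+\tfrac13d_1^2+\tfrac16d_2^2+\tfrac13d_3^2+\tfrac\tau3(2k^*+l^*)\le\mathcal E_{\mathbf z}(h)+AM^qS_k^{1-q}+\tau k.$$
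By the Cauchy–Schwarz inequality,
$$d(\bar f,h)^2\le(d_1+d_2+d_3)^2\le12\big(\tfrac13d_1^2+\tfrac16d_2^2+\tfrac13d_3^2\big),$$
and (15) follows. □

**Remark 2** In the Hilbert case, (9) and (10) become identities when $d(f,g)$ is replaced by $\|f-g\|_n$. In particular $d(f,g)\le\|f-g\|_n$. The proofs above then give (15) with $\|\bar f-h\|_n$ in place of $d(\bar f,h)$, for any target vector and any finite set of unit vectors.

We now pass from the sample to the population. The rescaling factors may enlarge the coefficients of $\bar f$, and $Y$ may be infinite-dimensional, so the covering estimate used in [1, 3] does not apply. Instead we combine the sample compression method [19] with Auerbach's maximal determinant argument, in the form used for barycentric spanners [20].

**Lemma 4.4** *There is a constant $C_0=C_0(p)$ with the following property. Fix a Borel function $h:X\to Y$ and $0<\delta<1$. With probability at least $1-\delta$,*
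$$P(\ell_f-\ell_h)\le P_n(\ell_f-\ell_h)+\tfrac1{109}d(f,h)^2+C_0\frac{K\log(mn)+\log(1/\delta)}n\tag{16}$$
*for all $K\ge1$ and all linear combinations $f$ of at most $K$ elements of $\mathcal D_m$ with $\mathcal E_{\mathbf z}(f)\le1$.*

*Proof* Put $L=3^p$ and $\theta=\beta/109$, so that $\theta L\le\frac12$. If $C_0\ge3L$, then (16) is trivial for $K>n$. We therefore consider $K\le n$.

*A finite family.* Let $W$ be the span of $K$ elements of $\mathcal D_m$, with repetitions allowed, and let $J\in\{1,\dots,n\}^K$. Define
$$|f|_J=\max_{j\in J}|f(x_j)|,\qquad\Omega=\{x\in X:\ |f(x)|\le K|f|_J\text{ for all }f\in W\}.$$
Go through a fixed enumeration of the rational combinations of the $K$ elements. Keep a combination if its seminorm $|\cdot|_J$ is less than $3n$ and its distance from each one kept earlier exceeds $1/(Kn)$. Comparing volumes modulo the kernel of $|\cdot|_J$ shows that the resulting set $\mathcal N$ has at most $(1+6Kn^2)^K\le(7n^3)^K$ elements. By density, every $f\in W$ with $|f|_J\le2n$ is within $1/(Kn)$ of $\mathcal N$.

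Both $\Omega$ and $\mathcal N$ depend measurably on $(x_j)_{j\in J}$ and on no other observations. To each $\tilde f\in\mathcal N$ we associate
$$\xi=\ell_{\tilde f}\mathbf 1_\Omega+L\mathbf 1_{X\setminus\Omega}-\ell_h,\qquad|\xi|\le L.$$

*Concentration.* For $|s|\le\frac12$ we have $e^{-s-s^2}\le1-s$. Hence
$$P\exp(\theta P\xi-\theta\xi-\theta^2\xi^2)\le e^{\theta P\xi}(1-\theta P\xi)\le1.$$
Condition on $(z_j)_{j\in J}$ and apply Markov's inequality to the remaining observations. With probability at least $1-e^{-u}$,
$$\sum_{i\notin J}\big(P\xi-\xi(z_i)-\theta\xi(z_i)^2\big)\le u/\theta .$$
Each omitted term is at most $2L$, so
$$P\xi\le P_n\xi+\theta P_n\xi^2+\frac{u/\theta+2LK}n.\tag{17}$$
For a given $K$ there are at most $(7mn^4)^K$ choices of $W$, $J$ and the index of $\tilde f$ in $\mathcal N$. Take $u=K\log(14mn^4)+\log(1/\delta)$. Then (17) holds for all $K\le n$ and all these choices, outside an event of probability at most $\sum_K2^{-K}\delta\le\delta$.

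*Choice of $J$.* Fix a sample outside this event, and let $f\in W$ satisfy $\mathcal E_{\mathbf z}(f)\le1$. Consider the linear functionals on $W$ given by
$$g\mapsto w^*(g(x_i)),\qquad1\le i\le n,\quad w^*\in Y^*,\quad\|w^*\|\le1.$$
By weak* compactness they form a compact set, whose span has dimension at most $K$. Choose from this set a basis of the span whose determinant has maximal absolute value. By Cramer's rule, every functional in the set is a combination of this basis with coefficients in $[-1,1]$.

Let $J$ list the sample indices used by the basis, padded arbitrarily to length $K$. Then $|g(x_i)|\le K|g|_J$ for all $g\in W$ and all $i$. In other words, every $x_i$ belongs to $\Omega$.

Since $|f(x_i)|\le1+n^{1/p}\le2n$, some $\tilde f\in\mathcal N$ satisfies $|f-\tilde f|_J\le1/(Kn)$. Thus $|f-\tilde f|\le1/n$ on $\Omega$. For the corresponding $\xi$,
$$\ell_f-\ell_h\le\xi+pL/n\quad\text{everywhere},\qquad|\ell_f-\ell_h-\xi|\le pL/n\quad\text{on the sample}.$$
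In particular, $\theta P_n\xi^2\le\frac1{109}d(f,h)^2+2\theta pL^2/n$. Substituting these bounds into (17) and using $\log(14mn^4)\le8\log(mn)$ proves (16). □

*Proof of Theorem 1* Put $\kappa_0=3C_0$. Write $h=\sum c_ig_i$ with $\sum|c_i|=\|h\|_{\mathcal A_1}$, and let $M=\sum|c_i|\|g_i\|_n$. Since $E\|g_i\|_n^p=1$ and $q\le p$, Minkowski's inequality gives
$$EM^q\le\|h\|_{\mathcal A_1}^q.\tag{18}$$
By Lemma 4.3, the function $f=\bar f$ satisfies
$$\mathcal E_{\mathbf z}(f)+\tfrac1{109}d(f,h)^2+\tfrac\tau3(k^*+l^*)\le\mathcal E_{\mathbf z}(h)+R+\tau k\tag{19}$$
with $R=AM^qS_k^{1-q}$. Moreover $\mathcal E_{\mathbf z}(f)\le1$, and $f$ is a combination of at most $K=k^*+l^*+1$ dictionary elements. Also $C_0K\log(mn)/n\le\tau K/3$. Hence (8), (16) and (19) show that, with probability at least $1-\delta$,
$$\mathcal E(Tf)\le(P-P_n)\ell_h+\mathcal E_{\mathbf z}(h)+R+\tau\big(k+\tfrac13\big)+C_0\frac{\log(1/\delta)}n.\tag{20}$$

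The first term on the right has mean zero, and the second has mean $\mathcal E(h)$. Integrating the tail bound (20) and using $C_0/n\le\tau/2$, we obtain
$$E\,\mathcal E(Tf)\le\mathcal E(h)+ER+2\tau k.\tag{21}$$
With (18), this proves (4) and (5).

Under the additional boundedness assumptions, $\ell_h=|y-h(x)|^p$ and $M\le D\|h\|_{\mathcal A_1}$. The first two terms on the right of (20) then add up to $\mathcal E(h)$, which proves (6). □

*Proof of Theorem 2* Write $S=S_k$. Take minimal representations $h_1=\sum c_ig_i$ and $h_2=\sum c_i'g_i$, and put
$$M_1=\sum|c_i|\|g_i\|_n,\quad M_2=\sum|c_i'|\|g_i\|_n,\quad V=M_1^2-\|h_1\|_n^2,\quad w=h_1-b.$$
We shall prove (19) for $f=b+\bar f^\perp$ and $R=(36V+108M_2^2)/S$.

If $M_1>0$, then on the sample $h_1$ is a convex combination of vectors $\pm M_1\varphi$ with $\varphi\in\mathcal G$. The corresponding average of $\mathcal E_{\mathbf z}(\pm M_1\varphi)$ equals $\mathcal E_{\mathbf z}(h_1)+V$. Since $b$ is a best one-term approximation of $y$, we have $\mathcal E_{\mathbf z}(b)\le\mathcal E_{\mathbf z}(h_1)+V$. This also holds if $M_1=0$. Equivalently,
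$$2\langle y-h_1,w\rangle_n\le V-\|w\|_n^2 .$$
Put $\eta=24/(24+S)$ and $h'=h-\eta w$. Using $\|h_2\|_n\le M_2$ and $\eta/(1-\eta)=24/S$, we get
$$\begin{aligned}\mathcal E_{\mathbf z}(h')&\le\mathcal E_{\mathbf z}(h)+\eta V-\eta(1-\eta)\|w\|_n^2+2\eta M_2\|w\|_n\\&\le\mathcal E_{\mathbf z}(h)+\frac{24V+96M_2^2}S-\frac34\eta(1-\eta)\|w\|_n^2 .\end{aligned}\tag{22}$$

Next apply the triangle inequality in $\mathbb R^2$ to the vectors $|c_i|\big(\|Qg_i\|_n,|\langle g_i,\psi\rangle_n|\big)$. Since $Qh_1=Qw$, it gives
$$\Big(\sum|c_i|\|Qg_i\|_n\Big)^2\le M_1^2-\langle h_1,\psi\rangle_n^2=V+\|Qh_1\|_n^2\le V+\|w\|_n^2 .$$
Thus, on the sample, $Qh'=(1-\eta)Qh_1+Qh_2$ has an expansion in the normalized projected dictionary whose coefficients have absolute sum at most
$$M'=(1-\eta)\big(V+\|w\|_n^2\big)^{1/2}+M_2.$$
This quantity satisfies
$$\frac{6M'^2}S\le\frac{12(V+M_2^2)}S+\frac12\eta(1-\eta)\|w\|_n^2 .$$
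Add this to (22). Since $\frac14\eta(1-\eta)=\eta^2S/96\ge\eta^2/96$, we obtain
$$\mathcal E_{\mathbf z}(h')+\frac{6M'^2}S+\frac1{96}\|h'-h\|_n^2\le\mathcal E_{\mathbf z}(h)+R.\tag{23}$$

Put $h''=b+Qh'$. Then $y-h''=Q(y-h')$, so $\mathcal E_{\mathbf z}(h'')=\mathcal E_{\mathbf z}(h')-\|h''-h'\|_n^2$. By Remark 2, applied to the target $Qy$ and the function $Qh'$,
$$\mathcal E_{\mathbf z}(f)+\tfrac1{12}\|f-h''\|_n^2+\|h''-h'\|_n^2+\tfrac\tau3(k^*+l^*)\le\mathcal E_{\mathbf z}(h')+\frac{6M'^2}S+\tau k.\tag{24}$$
By the Cauchy–Schwarz inequality,
$$d(f,h)^2\le\|f-h\|_n^2\le109\Big(\tfrac1{12}\|f-h''\|_n^2+\|h''-h'\|_n^2+\tfrac1{96}\|h'-h\|_n^2\Big).$$
Together with (23) and (24), this proves (19).

The function $f$ is a combination of at most $k^*+l^*+1$ elements of $\mathcal D_m$, and $\mathcal E_{\mathbf z}(f)\le\|Qy\|_n^2\le1$. So (21) follows as before. Finally, (18) and $E\|h_1\|_n^2=\|h_1\|^2$ give
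$$EV\le\|h_1\|_{\mathcal A_1}^2-\|h_1\|^2,\qquad EM_2^2\le\|h_2\|_{\mathcal A_1}^2 .$$
This proves (7). □

## 5 Convergence rate, optimality and universal consistency

In this section $B=1$ and $\kappa\ge\kappa_0$ is fixed. In the two corollaries we assume $m\le n^a$ and $t_i=t$ for all $i$. The constant $C$ depends only on $p,q,\gamma,a$ and $\kappa$.

**Corollary 5.1** *For every $M>0$,*
$$E\,\mathcal E(f_{\mathbf z})-\inf_{\|h\|_{\mathcal A_1}\le M}\mathcal E(h)\le C\bigg(\frac Mt\Big(\frac{\log n}n\Big)^{1-1/q}+\frac{\log n}n\bigg).\tag{25}$$

*Proof* Here $S_k^{q-1}=t^qk^{q-1}$. Take $k=\lceil Mt^{-1}(n/\log n)^{1/q}\rceil$ in (4). □

In the Hilbert case, put
$$\Gamma(h)^2=\inf_{h=h_1+h_2}\big(\|h_1\|_{\mathcal A_1}^2-\|h_1\|^2+\|h_2\|_{\mathcal A_1}^2\big).$$
Then $\Gamma(h)^2\le\|h\|_{\mathcal A_1}^2-\|h\|^2$. Also $\Gamma(h)\le\sum|c_i|-\max|c_i|$ whenever $h=\sum c_ig_i$.

**Corollary 5.2** *In the Hilbert case, for every $h\in\operatorname{Span}(\mathcal D_m)$,*
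$$E\|f_{\mathbf z}^\sharp-f_\rho\|^2\le\|h-f_\rho\|^2+C\bigg(\frac{\Gamma(h)}t\sqrt{\frac{\log n}n}+\frac{\log n}{t^2n}\bigg).\tag{26}$$

*Proof* Take $k=\lceil\max\{t^{-2},\,\Gamma(h)t^{-1}(n/\log n)^{1/2}\}\rceil$ in (7), and minimize over the decompositions of $h$. □

Thus one estimator has excess risk $\mathcal O(\log n/n)$ against the best multiple of a single dictionary element and $\mathcal O((\log n/n)^{1/2})$ against each $\ell_1$ ball. For $n\le m\le n^a$, these are the optimal orders of model selection and convex aggregation [6].

**Example** The estimator of [3] does not satisfy (26), even without noise and with $t=1$. Let $x$ be uniform on $\{-1,1\}$, let $y=f_\rho=\frac12$, and take the dictionary
$$g_\pm(x)=\frac{1\pm\delta x}{\sqrt{1+\delta^2}},\qquad\delta=c_1\Big(\frac{\log n}n\Big)^{1/4}.$$
Then $\Gamma(f_\rho)\le\delta/2$, so (26) gives the rate $(\log n/n)^{3/4}$.

Let $n$ be large, and consider the event $|\frac1n\sum x_i|\le\frac12$, which has probability at least $\frac12$. On this event the norms $\|\cdot\|_n$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are uniformly equivalent, and both $g_\pm$ make an angle of exact order $\delta$ with $y$. For $k\ge1$, the iterate $f_k$ is the projection of $y$ on a line. Its angle $\vartheta_k$ with $y$ is nonincreasing, and $\vartheta_1\asymp\delta$.

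The residual is orthogonal to $f_k$ and has norm $\mathcal O(\delta)$. The component of $\varphi_{k+1}$ orthogonal to $f_k$ also has norm $\mathcal O(\delta)$. Hence $|\lambda_{k+1}|=\mathcal O(\delta^2)$, and each step turns $f_k$ through an angle $\mathcal O(\delta^3)$.

Truncation at level 1 is inactive, so the rule of [3] selects the index $\hat k\ge1$ minimizing $\mathcal E_{\mathbf z}(f_k)+\kappa k\log n/n$. Comparison with $k=1$ gives $\hat k-1=\mathcal O(\delta^2n/\log n)$. Therefore
$$\vartheta_{\hat k}\ge\vartheta_1-\mathcal O(c_1^4\delta)\ge\vartheta_1/2$$
when $c_1$ is small. The mean squared error of that estimator is thus at least a constant times $(\log n/n)^{1/2}$.

We next show that (25) is sharp. The proof uses Assouad's hypercube method [21].

**Theorem 3** *Let $Y=\mathbb R$, $q=\min\{p,2\}$, $n\ge40$ and $\varepsilon=\lfloor\log_2n\rfloor/n$.*

*(i) Assume $\varepsilon^{1/q}\le M\le\varepsilon^{-1/q'}$ if $p\le2$, and $\varepsilon^{1/2}\le M\le\frac12$ if $p>2$. There is a dictionary of at most $n^2$ functions on a finite set $X$ with the following property. For every estimator $\hat f$, some $\rho$ and some $h$ with $\|h\|_{\mathcal A_1}\le M$ satisfy*
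$$E\,\mathcal E(\hat f)-\mathcal E(h)\ge c_pM\varepsilon^{1-1/q},$$
*where $c_p>0$ depends only on $p$.*

*(ii) Let $p\le2$, $0<t\le1$ and $(\varepsilon t^{-q'})^{1/q}\le M\le t\varepsilon^{-1/q'}$. There are a measure $\rho$, a dictionary of at most $n^2$ functions, a function $h$ with $\|h\|_{\mathcal A_1}\le M$, and a selection rule satisfying (3) with $t_i=t$, such that*
$$E\,\mathcal E(f_{\mathbf z})-\mathcal E(h)\ge\frac{M}{16t}\,\varepsilon^{1-1/q}.$$

*Proof* Put $s=\lfloor\log_2n\rfloor$.

*Case 1: $p=q\le2$.* For part (i), set $t=1$. Put $H=\lfloor t^{-q'}\rfloor$, $N=\lfloor M(H\varepsilon)^{-1/q}\rfloor$ and $w=NH\varepsilon$. The assumptions give
$$N\ge1,\qquad\tfrac14Mt^{-1}\varepsilon^{1/q'}\le w\le1.$$
Let $X$ contain $N$ blocks. Each block consists of $H$ cells, and each cell consists of $s$ points of mass $1/n$. One extra point carries the mass $1-w$. Let $\mathcal D'$ consist of all functions that take the values $\pm\varepsilon^{-1/p}$ on one cell, with arbitrary signs, and vanish elsewhere. They are normalized, and there are $NH2^s\le n^2/s$ of them.

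Let $y=h(x)$, where $h$ vanishes at the extra point and has independent uniform signs $\pm1$ elsewhere. Then $\mathcal E(h)=0$. Each point of a cell is missed by the sample with probability $(1-1/n)^n\ge\frac14$. Also $\frac12(|1-u|^p+|1+u|^p)\ge1$ for all real $u$. So every estimator has risk at least $w/4$ on average over $h$, and hence for some $h$. If $t=1$, then $\|h\|_{\mathcal A_1}\le N\varepsilon^{1/p}\le M$ with respect to $\mathcal D'$. This proves (i).

For (ii), add to $\mathcal D'$ the $N$ functions $g=(H\varepsilon)^{-1/p}h\mathbf 1_U$, where $U$ runs over the blocks. The dictionary still has at most $n^2$ elements, and $\|h\|_{\mathcal A_1}\le N(H\varepsilon)^{1/p}\le M$.

If $\|g\|_n\ne0$, then on the sample $g/\|g\|_n=\sum a_i\varphi_i$, where the $\varphi_i$ are at most $H$ empirically normalized elements of $\mathcal D'$ with disjoint supports. Hence $\sum|a_i|^p=1$ and $\sum|a_i|\le H^{1/q'}\le1/t$. Consequently the rule that always selects a best normalized element of $\mathcal D'$, with ties broken in a fixed order, satisfies (3). Under this rule $f_{\mathbf z}$ depends on $h$ only through the sample. The bound $w/4$ therefore applies and proves (ii).

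*Case 2: $p>2$.* Put $\alpha=\sqrt\varepsilon/(4\pi)$ and $N=\lfloor M/\alpha\rfloor$. Let $x=(j,\omega)$ be uniform on $\{1,\dots,s\}\times\{-1,1\}^N$. The dictionary consists of the $N2^s\le n^2$ functions $(j,\omega)\mapsto v_j\omega_i$, where $i\le N$ and $v\in\{-1,1\}^s$. For $\sigma\in\{-1,1\}^{N\times s}$ put
$$h_\sigma(j,\omega)=\alpha\sum_{i=1}^N\sigma_{ij}\omega_i,\qquad y=h_\sigma(x)+\zeta,$$
where $\zeta$ is independent of $x$ and has density $\phi(u)=2\cos^2(\pi u)$ on $[-\frac12,\frac12]$. Then $\|h_\sigma\|_{\mathcal A_1}\le M$ and $|y|\le1$.

The function $u\mapsto E|\zeta-u|^p$ is even, and its second derivative has a positive lower bound depending only on $p$. Hence
$$\mathcal E(f)-\mathcal E(h_\sigma)\ge c_p'\|f-h_\sigma\|^2.$$

Changing one sign $\sigma_{ij}$ shifts $y$ by $\pm2\alpha$ on an event of probability $1/s$. Since $\int((\sqrt\phi)')^2=\pi^2$, the squared Hellinger distance between the two laws of the sample is at most $4\pi^2\alpha^2n/s=\frac14$. Their total variation distance is therefore at most $\frac12$. So, for uniform $\sigma$, any guess of $\sigma_{ij}$ is wrong with probability at least $\frac14$.

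The functions $\sqrt s\,\omega_i\mathbf 1_{\{j\}}$ are orthonormal, and the corresponding coefficients of $h_\sigma$ are $\alpha\sigma_{ij}/\sqrt s$. Guess $\sigma_{ij}$ by the sign of the corresponding coefficient of $\hat f$. By Bessel's inequality, each wrong guess contributes at least $\alpha^2/s$ to $\|\hat f-h_\sigma\|^2$. The average of $E\|\hat f-h_\sigma\|^2$ over $\sigma$ is thus at least $N\alpha^2/4\ge M\alpha/8$, which proves (i). □

The exact inequality also gives a consistency statement that does not require a complete dictionary.

**Theorem 4** *Suppose that $\sum_{i=1}^\infty t_i^{q'}=\infty$, $m=m(n)\to\infty$ and $\log m=o(n)$. Then*
$$\limsup_{n\to\infty}E\,\mathcal E(f_{\mathbf z})\le\inf_{h\in\operatorname{Span}(\mathcal D)}\mathcal E(h).$$
*If $\mathcal D$ is complete in $L_p(\rho_X;Y)$, then $E\,\mathcal E(f_{\mathbf z})$ converges to the infimum of $\mathcal E$ over all Borel functions.*

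*Proof* Fix $h\in\operatorname{Span}(\mathcal D)$. In (4), let first $n\to\infty$ and then $k\to\infty$. This gives the first claim. The second follows because $\mathcal E$ is continuous on $L_p(\rho_X;Y)$ and infinite outside it. □

**Remark 3** The estimators retain the computational advantage of the WRPGA over the orthogonal greedy algorithm, since every optimization over coefficients is one-dimensional. Three points are not settled here. We do not know whether the estimator of [3] satisfies (5) without modification. Theorem 3 makes no minimax claim for response spaces with $q<\min\{p,2\}$. Finally, the factor $1/t$ is shown to be necessary only for $p\le2$.
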